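# The Optimal Regret Exponent of Polynomial-time Online Sparse Linear Regression with Few and Hidden Well-conditioned Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online sparse linear regression (OSLR), a learner predicts each label from $k$ out of $d$ attributes. The problem is NP-hard, but the polynomial-time algorithm of Li et al. (2025) needs the compatibility condition on only $\sqrt T$ of the $T$ rounds, namely the perfect squares. We ask how many well-conditioned rounds are needed, and whether the learner must know where they are. Suppose that $T^\beta$ such rounds are hidden among $T^\alpha$ known candidates, and that all other instances are arbitrary. We prove that, unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the optimal exponent of $T$ in the regret of polynomial-time algorithms is exactly
$$\min\{1,\ 1+\alpha-2\beta\}.$$
Thus $\sqrt T$ well-conditioned rounds give regret $\sqrt T$ at known positions, and no polynomial gain over linear regret at unknown positions. We also determine the optimal exponent of the smallest coefficient. The upper bound uses no additional observations, and the lower bound holds even for learners that read 99% of every instance. If every instance is revealed in full after the prediction, the positions become irrelevant and the optimal exponent is $1-\beta$.

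## 1. Introduction

When measurements are costly, a predictor can afford only a few of them per example. Kale (2014) modeled this situation as online sparse linear regression. At round $t$, the learner reads at most $k$ coordinates of $\mathbf x_t\in\mathbb R^d$, predicts $\hat y_t$, and receives $y_t$. Its regret against a $k$-sparse vector $\mathbf w$ is
$$\mathrm{Reg}(\mathbf w)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(\langle\mathbf w,\mathbf x_t\rangle-y_t)^2 .$$
In the relaxation $(k,k_0,d)$-OSLR, the learner reads $k_0$ more coordinates after predicting.

Foster et al. (2016) showed that regret $\mathrm{poly}(d)\,T^{1-c}$ is impossible in polynomial time unless $\mathbf{NP}\subseteq\mathbf{BPP}$. Efficient algorithms therefore assume that the instances are well conditioned. Kale et al. (2017) and Ito et al. (2017) impose this on the stream as a whole.

Li et al. (2025) obtained regret $4\sqrt T+\tilde O(k^2d^2\delta_S^{-8}h(\mathbf w^*)^{-2})$, where $\delta_S$ is the compatibility constant and $h(\mathbf w^*)$ is the smallest nonzero magnitude in the true vector $\mathbf w^*$. Their hypothesis concerns only $\mathbf x_1,\mathbf x_4,\mathbf x_9,\ldots$. A vanishing fraction of well-conditioned rounds, which we call *regular*, thus removes the computational barrier. However, these are exactly the rounds in which their algorithm explores.

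> **Question.** How does the best regret achievable in polynomial time depend on the number of regular rounds, and on what the learner knows about their positions?

### 1.1 Main Results

Suppose that about $t^\beta$ of the first $t$ rounds are regular, and that the learner knows a superset of them of size at most $t^\alpha$. Known positions correspond to $\alpha=\beta$, and unknown positions to $\alpha=1$. Define
$$a=\min\{1,\,1+\alpha-2\beta\},\qquad b=\frac{2a}{1-a}\in(0,\infty].\tag{1}$$
The following statements omit logarithms and factors polynomial in the parameters other than $T$ and $h(\mathbf w^*)$.

- A polynomial-time algorithm for OSLR has expected regret $T^a$. If $\mathbf w^*$ has exactly $k$ nonzero entries, the regret is $\min\{T^a,h(\mathbf w^*)^{-b}\}$ (Theorem 1).
- Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no polynomial-time algorithm has regret $T^{a'}+h(\mathbf w^*)^{-b'}$ with $a'<a$ and $b'<b$. This holds even if $k\le\varepsilon d$ and the algorithm reads $(1-\varepsilon)d$ attributes per round (Theorem 2).
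- If $k_0=d-k$, both statements hold with $a=1-\beta$, for every $\alpha$ (Theorem 3).

| Regular rounds | Positions | Attributes read | Optimal exponent of $T$ |
|---|---|---|---|
| $\sqrt T$, as in Li et al. (2025) | known | $k$ to $d$ | $1/2$ |
| $T^\beta$ | known | $k$ to $d$ | $1-\beta$ |
| $T^\beta$, $\beta\le 1/2$ | unknown | $k$ to $(1-\varepsilon)d$ | $1$ |
| $T^\beta$, $\beta>1/2$ | unknown | $k$ to $(1-\varepsilon)d$ | $2-2\beta$ |
| $T^\beta$ | unknown | all $d$, after predicting | $1-\beta$ |

*Table 1: Optimal regret exponents in polynomial time, assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$.*

### 1.2 Technical Challenges and Contributions

The lower bound must hide regular rounds inside a hard instance. If the learner knows a linear dependence among the attributes it reads, it can recognize a regular round as one that violates the dependence. We do not exclude such dependences. Instead, we use a matrix for which finding even an approximate dependence among $(1-\varepsilon)d$ columns is NP-hard.

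A learner with low regret must eventually read an approximately dependent set. Until it does, its observations can be simulated without knowing $\mathbf w^*$. A round that is regular with probability $p$ contributes order $p^2$ to the divergence of this simulation, whereas it would contribute order $p$ if it could be recognized. This accounts for the extra term $\alpha-\beta$ in the exponent.

For the upper bound, exploring at every candidate round at constant cost would incur regret $T^\alpha$, which is too large when $\beta>1/2$. We explore pairs of attributes only with probability about $\epsilon_t^2$, where $\epsilon_t$ is the current estimation error. This leaves some covariance entries poorly estimated. These entries multiply only coefficients known to be small, and a box constraint in the Dantzig Selector makes the two effects cancel.

### 1.3 Related Work

Kale et al. (2017) first applied the Dantzig Selector (Candès and Tao, 2007) to importance-weighted observations in OSLR. Li et al. (2025) made the sampling depend on the previous estimator. Our algorithm uses both ideas. Without computational limits, regret $\mathrm{poly}(d)\sqrt T$ is possible on arbitrary bounded data when $k_0\ge2$ (Foster et al., 2016). Cao et al. (2026) improved that bound and proved an $\Omega(\sqrt T)$ lower bound, without realizability or regularity assumptions.

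Zhang et al. (2014) proved that polynomial-time batch sparse regression must depend on the restricted eigenvalue. We borrow their idea of adding to a hard design a well-conditioned part whose effect on the labels is undetectable. Kelner et al. (2023) study well-conditioned rows hidden among arbitrary ones, with full observation and the aim of nearly linear running time. The $p^2$ effect is the square-root law of covert communication (Bash et al., 2013).

Our reduction needs a quantitative form of the hardness of finding the sparsest vector in a real subspace, due to Bhattiprolu et al. (2025). Their theorem concerns exact dependences, whereas we need inverse-polynomial singular values. We follow their rank-one test and tensoring, which build on Austrin and Khot (2014), and prove the required version in full.

## 2. Notations and Preliminaries

### 2.1 Notations

Let $[n]=\{1,\ldots,n\}$. The vector $\mathbf u(B)$ agrees with $\mathbf u$ on $B$ and is zero elsewhere. We write $S=\mathrm{Supp}(\mathbf w^*)$, $h(\mathbf w^*)=\min_{i\in S}|w_i^*|$ and $\mu_t=\langle\mathbf w^*,\mathbf x_t\rangle$. The exponents $\alpha,\beta$ are fixed rationals with $0<\beta<1$ and $\beta\le\alpha\le1$. Hence $a>0$.

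### 2.2 Assumptions

The vector $\mathbf w^*$ and the instances are fixed before the first round.

**Assumption 1 (Realizability and sparsity).** $y_t=\mu_t+\eta_t$ with independent $\eta_t\sim\mathcal N(0,\sigma^2)$. Moreover $\|\mathbf x_t\|_\infty\le1$, $\|\mathbf w^*\|_1\le1$ and $|S|\le k$, where $2\le k<d$.

**Assumption 2 (Regular rounds).** There are sets $G\subseteq E\subseteq[T]$ and numbers $\delta_S\in(0,1]$ and $t_0\ge1$ with the following properties. For all $t$, $|E\cap[t]|\le t^\alpha$. For all $t\in[t_0,T]$, the set $G_t=G\cap[t]$ has at least $t^\beta/2$ elements and satisfies the compatibility condition (van de Geer and Bühlmann, 2009):
$$|S|\sum_{s\in G_t}\langle\mathbf u,\mathbf x_s\rangle^2\ge\delta_S^2\,|G_t|\,\|\mathbf u(S)\|_1^2\quad\text{whenever }\|\mathbf u(S^c)\|_1\le\|\mathbf u(S)\|_1 .$$

The learner knows $E$ and $d,k,T,\sigma,\delta_S,t_0,\alpha,\beta$, but not $G$. The hypothesis of Li et al. (2025) is the case $\alpha=\beta=1/2$, $G=E=\{1,4,9,\ldots\}$ and $t_0=1$. We allow $t_0>1$ because fewer than $|S|$ instances can never satisfy the compatibility condition.

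Since $\eta_t$ is independent of $\hat y_t$, every algorithm satisfies
$$\mathbb E[\mathrm{Reg}(\mathbf w^*)]=\mathbb E\sum_{t=1}^T(\hat y_t-\mu_t)^2.\tag{2}$$

## 3. Algorithm

If $a=1$, predicting zero gives expected regret at most $T$. Assume from now on in this section that $a<1$.

### 3.1 Overview of Algorithm

Let $\iota=\ln(4d^2T^3)$, $\epsilon_0=1$, and
$$K=t_0+\frac{112(1+\sigma)kd^2\sqrt\iota}{\delta_S^2},\qquad \epsilon_t=\min\{1,\,Kt^{-(1-a)/2}\}.$$
The algorithm keeps an estimator $\hat{\mathbf w}_t$, whose error will be at most $\epsilon_t$, and a set of certified attributes
$$F_t=F_{t-1}\cup\{i:|\hat w_{t,i}|>\epsilon_t\}.\tag{3}$$
Initially $\hat{\mathbf w}_0=\mathbf 0$ and $F_0=\emptyset$. Each attribute also has a cap, which shrinks until the attribute is certified:
$$c_{t,i}=\epsilon_{t-1}\ \text{ if } i\notin F_{t-1},\qquad c_{t,i}=c_{t-1,i}\ \text{ otherwise}.$$
All predictions are clipped to $[-1,1]$.

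### 3.2 Exploration

While $|F_{t-1}|<k$, round $t$ proceeds as follows.

1. If $t\notin E$, read $F_{t-1}$. If $t\in E$, draw $I_t,J_t$ independently and uniformly from $[d]$. With probability $\epsilon_{t-1}^2/2$, read $B_t=\{I_t,J_t\}$; we call this a *pair round*. Otherwise read $B_t=F_{t-1}\cup\{J_t\}$.
2. Predict $0$ in a pair round, and $\langle\hat{\mathbf w}_{t-1}(F_{t-1}),\mathbf x_t\rangle$ in any other round.
3. Writing $\mathbb P_s$ for probability given the rounds before $s$, compute
$$H_t[i,j]=\sum_{s\in E\cap[t]}\frac{x_{s,i}x_{s,j}\,\mathbb I_{i,j\in B_s}}{\mathbb P_s[i,j\in B_s]},\qquad m_{t,j}=\sum_{s\in E\cap[t]}d\,x_{s,j}\,y_s\,\mathbb I_{J_s=j}.$$
4. If $\epsilon_t<1$, let $\lambda_t=7(1+\sigma)d^2\sqrt{\iota t^\alpha}$ and let $\hat{\mathbf w}_t$ solve the linear program
$$\min\|\mathbf w\|_1\quad\text{s.t.}\quad\|\mathbf m_t-\mathbf H_t\mathbf w\|_\infty\le\lambda_t,\quad|w_i|\le2c_{t,i}\ \ \forall i.\tag{4}$$
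If $\epsilon_t=1$ or (4) is infeasible, let $\hat{\mathbf w}_t=\mathbf 0$. Update $F_t$ by (3).

### 3.3 Exploitation

Once $|F_t|\ge k$, the algorithm fixes $k$ elements of $F_t$ and runs the Vovk–Azoury–Warmuth forecaster on them in all remaining rounds. We call the whole algorithm CDS (Capped Dantzig Selector). It reads at most $k$ attributes and solves at most one linear program per round.

## 4. Main Results

### 4.1 $\ell_1$-norm Error Bound

**Lemma 1.** Let $a<1$. Under Assumptions 1 and 2, with probability at least $1-1/T$, CDS satisfies $\|\hat{\mathbf w}_t-\mathbf w^*\|_1\le\epsilon_t$ and $F_t\subseteq S$ throughout exploration.

### 4.2 Regret Bounds

**Theorem 1 (Upper bound).** Let $a<1$. Under Assumptions 1 and 2, CDS satisfies
$$\mathbb E[\mathrm{Reg}(\mathbf w^*)]\le\frac{8k^2K^2}{a}\,T^a+O\big((1+\sigma^2)k\ln^2(2T)\big).$$
If $|S|=k$, then $T^a$ can be replaced by $\min\{T^a,(2K/h(\mathbf w^*))^b\}$.

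**Theorem 2 (Lower bound).** Fix $\varepsilon\in(0,1/2)$, $0\le a'<a$ and $0\le b'<b$. Consider a randomized polynomial-time algorithm that reads at most $(1-\varepsilon)d$ attributes per round, adaptively, before or after predicting. Suppose that
$$\mathbb E[\mathrm{Reg}(\mathbf w^*)]\le\mathrm{poly}(d,1/\delta_S,t_0)\cdot\big(T^{a'}+h(\mathbf w^*)^{-b'}\big)$$
whenever Assumptions 1 and 2 hold with $\sigma=1$ and $|S|=k\le\varepsilon d$. Then $\mathbf{NP}\subseteq\mathbf{BPP}$.

### 4.3 Discussion of Lower Bounds and Upper Bounds

For $\alpha=\beta=1/2$, the regular rounds of our hard instance are exactly the perfect squares, and $(a,b)=(1/2,2)$. The two exponents in the bound $\sqrt T+h(\mathbf w^*)^{-2}$ of Li et al. (2025) therefore cannot both be lowered. When $|S|=k$, Theorem 1 replaces their sum by a minimum, although it holds in expectation and has a larger polynomial factor.

For $\beta=1/2$ and general $\alpha$, we get $a=\alpha$: the optimal regret is the number of candidate rounds. At unknown positions, regret $\sqrt T$ requires $T^{3/4}$ regular rounds. With at most $\sqrt T$ of them, even an arbitrary polynomial dependence on $1/h(\mathbf w^*)$ does not permit regret $T^{1-c}$. When $a>1/2$ and $k_0\ge2$, the inefficient algorithm of Foster et al. (2016) has a smaller exponent, so the obstruction is computational.

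The regular rounds of the hard instance have a nonsingular covariance matrix. Theorem 2 thus also holds if compatibility is strengthened to linear independence of features on $G$.

## 5. Conclusion and Future Work

We have determined how the optimal polynomial-time regret exponent depends on the number and the visibility of well-conditioned rounds. Neither limited observation nor unknown positions changes the exponent $1-\beta$ by itself. Together they double it, up to the trivial value $1$.

Two questions remain. Our hard instances have $\delta_S=1/\mathrm{poly}(d)$, and we do not know the exponent for constant $\delta_S$. We also do not know where, between $\varepsilon d$ unread attributes and none, the exponent drops to $1-\beta$.

## References

- P. Austrin and S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Trans. Inf. Theory*, 2014.
- B. Bash, D. Goeckel and D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Sel. Areas Commun.*, 2013.
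- V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636, 2025.
- E. Candès and T. Tao. The Dantzig selector. *Ann. Statist.*, 2007.
- X. Cao, J. Li, L. Liang, M. Xu and X. Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- D. Foster, S. Kale and H. Karloff. Online sparse linear regression. *COLT*, 2016.
- S. Ito et al. Efficient sublinear-regret algorithms for online sparse linear regression with limited observation. *NeurIPS*, 2017.
- S. Kale. Open problem: Efficient online sparse regression. *COLT*, 2014.
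- S. Kale, Z. Karnin, T. Liang and D. Pál. Adaptive feature selection: Computationally efficient online sparse linear regression under RIP. *ICML*, 2017.
- J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Semi-random sparse recovery in nearly-linear time. *COLT*, 2023.
- J. Li, S. Liao, Z. Xu and L. Nie. A polynomial-time algorithm for online sparse linear regression with improved regret bound under weaker conditions. *COLT*, 2025; arXiv:2510.27177.
- A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 1988.
- S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.*, 2009.
- Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

## Appendix A. Extension to Fully Revealed Instances

Suppose that $\mathbf x_t$ is revealed in full after each prediction. Set $a=1-\beta$ in CDS, and read only $F_{t-1}$ before predicting. Let $\mathbf X_t=(\mathbf x_1,\ldots,\mathbf x_t)$ and $\mathbf Y_t=(y_1,\ldots,y_t)^\top$. Let the columns of $\mathbf U_t$ be an orthonormal basis of the range of $\mathbf X_t^\top$. Replace (4) by
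$$\min\|\mathbf w\|_1\quad\text{s.t.}\quad\|\mathbf U_t^\top(\mathbf Y_t-\mathbf X_t^\top\mathbf w)\|_\infty\le\sigma\sqrt{2\iota}.\tag{5}$$
This variant does not use $E$.

**Theorem 3.** Replace (1) by $a=1-\beta$ and $b=2a/(1-a)$. Then the variant satisfies the bounds of Theorem 1. Moreover, Theorem 2 holds for algorithms that read at most $(1-\varepsilon)d$ attributes before predicting and all attributes afterwards.

The proof is in Appendix F.

## Appendix B. Technical Lemmas

We use three published results.

**(R1)** For martingale differences bounded by $c$ whose conditional variances sum to at most $V$, the sum exceeds $\frac23c\iota+\sqrt{2V\iota}$ in magnitude with probability at most $2e^{-\iota}$ (Cesa-Bianchi and Lugosi, 2006, Lemma A.8).

**(R2)** On at most $T$ instances in $[-1,1]^k$, the Vovk–Azoury–Warmuth forecaster has regret at most $\|\mathbf u\|_2^2+k\ln(1+T)\max_ty_t^2$ against every $\mathbf u$ (ibid., Theorem 11.8).

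**(R3)** An $n\times d$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt d-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001).

In the next two lemmas, $o(1)$ refers to $q\to\infty$.

**Lemma 2.** Let $L=q^{40}$, $N=L^{41}$, $M=3qN$ and $\rho=1/(4q)$. Let $\mathbf P\in\mathbb Z^{40q\times M}$ have independent entries distributed as $\mathrm{Bin}(2L^2,\frac12)-L^2$. Fix $q$ disjoint sets of $N$ column indices. With probability $1-o(1)$, the following hold.

(a) One can choose a column from each set so that the chosen columns sum to zero.

(b) If $\|\mathbf u\|_0\le0.9q$, then $\|\mathbf P\mathbf u\|_\infty\ge\rho\|\mathbf u\|_\infty$.

(c) Let $\mathbf u,\mathbf u'$ be supported on a common set of at most $1.8q$ indices, with $u_i=1$ and $u_i'=0$ for some $i$. If $\|\mathbf P\mathbf u\|_\infty<\rho$, then $\|\mathbf P\mathbf u'\|_\infty\ge\rho\|\mathbf u'\|_\infty$.

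*Proof.* A sum of $j$ entries has its largest atom at zero, of mass $\pi_j=\binom{2n}{n}4^{-n}$ with $n=jL^2$. The sequence $\sqrt n\binom{2n}{n}4^{-n}$ is increasing and lies in $[1/2,1]$. Hence
$$\pi_1\le 1/L,\qquad \pi_q\ge1/(2L\sqrt q),\qquad \pi_{q-j}/\pi_q\le\sqrt{q/(q-j)}.$$

For (a), let $Z$ count the choices with sum zero. Then $\mathbb EZ=N^q\pi_q^{40q}\ge(q/4)^{20q}$. Two choices that agree in exactly $j<q$ places both succeed with probability at most $(\pi_q\pi_{q-j})^{40q}$. By convexity, $\ln\frac q{q-j}\le\frac j{q-1}\ln q$, so $(\pi_{q-j}/\pi_q)^{40q}\le L^j$. Therefore
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_{j<q}\binom qjN^{-j}L^j+\frac1{\mathbb EZ}\le(1+L/N)^q+o(1)=1+o(1).$$
Chebyshev's inequality gives (a).

For (b) and (c), we adapt an argument of Odlyzko (1988). Call a vector *close* to a subspace if its $\ell_\infty$-distance from the subspace is less than $\rho$. Fix a subspace of $\mathbb R^{40q}$ of dimension $n\le1.8q-1$. In a basis matrix for it, choose a set $I$ of $n$ rows with largest absolute determinant. By Cramer's rule, every other coordinate is, on the subspace, a fixed combination of the coordinates in $I$ with coefficients in $[-1,1]$.

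Condition on the coordinates in $I$ of a column of $\mathbf P$. Closeness then confines each other coordinate to an interval of length $2(n+1)\rho<1$. So the column is close to the subspace with probability at most $\pi_1^{40q-n}\le L^{-38.2q}$.

For $j\in\{1,2\}$, consider ordered tuples of $\lfloor0.9jq\rfloor$ distinct column indices. Call a tuple *bad* if each of its last $j$ columns is close to the span of its predecessors. Since $M\le L^{42}$, a bad tuple exists with probability at most
$$M^{0.9jq}L^{-38.2jq}\le L^{-0.4jq}.$$
A violation of (b) gives a bad tuple with $j=1$, by placing the index of the largest entry of $\mathbf u$ last. A violation of (c) gives one with $j=2$, by placing the index of the largest entry of $\mathbf u'$ second to last and $i$ last. ∎

**Lemma 3.** Fix $\varepsilon\in(0,1/2)$. There are an integer $c\ge1$ and a randomized polynomial-time map from 3-CNF formulas $\varphi$ with $q$ clauses to rational pairs $(\mathbf A,\mathbf e)$, where $\mathbf A$ has $d\ge q$ columns and $\mathbf e\in\mathbb R^d$. With $\Lambda=d^c$, we have $\|\mathbf A\|_F,\|\mathbf e\|_2\le\Lambda$, and the following hold with probability $1-o(1)$.

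(i) If $\varphi$ is satisfiable, some $\mathbf v\in\mathbb Z^d$ has $\mathbf A\mathbf v=\mathbf 0$, $\langle\mathbf e,\mathbf v\rangle=1$, $2\le\|\mathbf v\|_0\le\varepsilon d$ and $\|\mathbf v\|_1\le\Lambda$.

(ii) Otherwise, $\|\mathbf A\mathbf u\|_2\ge\|\mathbf u\|_2/\Lambda$ whenever $\|\mathbf u\|_0\le(1-\varepsilon)d$.

*Proof.* For $\gamma\in(0,1]$, call a matrix $\mathbf A_1$ a *$(k_1,C,\gamma)$-instance* if:

- its rows have $\ell_1$-norm at most $1$;
- when $\varphi$ is satisfiable, its kernel contains a $0/1$ vector with $k_1$ ones;
- when $\varphi$ is unsatisfiable, $\|\mathbf A_1\mathbf u\|_\infty\ge\gamma\|\mathbf u\|_\infty$ for all $\mathbf u$ with $\|\mathbf u\|_0\le Ck_1$.

In the unsatisfiable case, zeroing the entries of magnitude below $\gamma/2$ shows that
$$\|\mathbf u\|_\infty=1,\ \ \|\mathbf A_1\mathbf u\|_\infty<\gamma/2\quad\Longrightarrow\quad|\{i:|u_i|\ge\gamma/2\}|>Ck_1.\tag{6}$$

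**Step 1: a $(q^2,3/2,1/\mathrm{poly}(q))$-instance.** Draw $\mathbf P$ as in Lemma 2, and assign $N$ column indices to each of the $3q$ literal occurrences. Impose the following equations on $\mathbf X\in\mathbb R^{M\times M}$:

- $\mathbf P\mathbf X=\mathbf 0$, $\mathbf X\mathbf P^\top=\mathbf 0$ and $\mathbf X=\mathbf X^\top$;
- $X_{ij}=0$ if the literals of $i$ and $j$ are complementary;
- $q\sum_{i\in Q}X_{ii}=\mathrm{tr}\,\mathbf X$ for the index set $Q$ of each clause.

If $\varphi$ is satisfiable, choose a true literal occurrence in each clause. Lemma 2(a) gives $\mathbf v\in\{0,1\}^M$ with $q$ ones such that $\mathbf v\mathbf v^\top$ solves the equations.

For the converse, put $\zeta=1/(100M^2)$, $\theta=\rho\zeta/(4ML^2)$ and $\gamma_0=\rho\theta/2$. Suppose that $\mathbf X$ has at most $1.5q^2$ nonzero entries, satisfies every equation to within $\gamma_0$, and has $X_{i_0j_0}=1=\max_{i,j}|X_{ij}|$. We show that $\varphi$ is satisfiable.

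Let $J$ be the set of rows containing an entry of magnitude at least $\theta$. By Lemma 2(b), each such row has more than $0.9q$ nonzero entries. Hence $|J|\le1.8q$. Let $\mathbf u_j$ be column $j$ of $\mathbf X$ with the entries outside $J$ zeroed. Then
$$\|\mathbf P\mathbf u_j\|_\infty\le\gamma_0+ML^2\theta\le\rho\zeta/2.$$
Lemma 2(c), applied to $\mathbf u_{j_0}$ and $\mathbf u_j-X_{i_0j}\mathbf u_{j_0}$, gives $|X_{ij}-X_{ij_0}X_{i_0j}|\le\zeta$ for $i\in J$. The same holds for $i\notin J$, because $2\theta\le\zeta$. Thus all $2\times2$ minors are at most $4\zeta$ in magnitude. Approximate symmetry then gives
$$|X_{ii}X_{jj}-X_{ij}^2|\le5\zeta\qquad\forall i,j.\tag{7}$$

At $(i_0,j_0)$, this implies $|X_{i_0i_0}|\ge1/2$. Replacing $\mathbf X$ by $-\mathbf X$ if necessary, assume $X_{i_0i_0}\ge1/2$. By (7), every $X_{ii}\ge-10\zeta$, so $\mathrm{tr}\,\mathbf X\ge0.4$. Each clause therefore has diagonal sum at least $1/(4q)$, and contains an index with $X_{ii}\ge1/(4M)$. For any two such indices, (7) gives $X_{ij}^2\ge1/(16M^2)-5\zeta>\gamma_0^2$. Their literals are thus not complementary, and $\varphi$ is satisfiable. Dividing the equations by a $\mathrm{poly}(q)$ factor yields the instance.

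**Step 2: amplification.** Given a $(k_1,C,\gamma)$-instance $\mathbf A_1$, impose $\mathbf A_1\mathbf V=\mathbf 0$ and $\mathbf V\mathbf A_1^\top=\mathbf 0$ on a matrix $\mathbf V$. We claim that this is a $(k_1^2,C^2,\gamma^2/2)$-instance. In the satisfiable case, take $\mathbf V=\mathbf v\mathbf v^\top$.

In the unsatisfiable case, suppose that $\max|V_{ij}|=1$ and that all residuals are below $\gamma^2/2$. Apply (6) to a column containing the largest entry. More than $Ck_1$ rows then have $\ell_\infty$-norm at least $\gamma/2$, and each of these rows has more than $Ck_1$ nonzero entries. This proves the claim.

After a constant number of repetitions, we have a $(k_1,C,\gamma)$-instance $\mathbf A_1$ with $d_1=\mathrm{poly}(q)$ columns, $\gamma\ge1/\mathrm{poly}(q)$ and $e^{-\varepsilon C/4}\le\varepsilon/8$.

**Step 3: spreading the support.** Let $\mathbf R$ be a $d_1^2\times d_1$ matrix with independent entries. Each entry is uniform on $[\lceil8/\varepsilon\rceil]$ with probability $\varepsilon/(4k_1)$, and zero otherwise. Put $d=d_1+d_1^2$ and
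$$\mathbf A(\mathbf u,\mathbf u')=(\mathbf A_1\mathbf u,\ \mathbf u'-\mathbf R\mathbf u),\qquad\mathbf e=(\mathbf 1/k_1,\ \mathbf 0).$$

For (i), take $\mathbf v=(\mathbf v_1,\mathbf R\mathbf v_1)$, where $\mathbf v_1$ is the $0/1$ kernel vector. Each entry of $\mathbf R\mathbf v_1$ is nonzero with probability at most $\varepsilon/4$, independently. So $\|\mathbf v\|_0\le\varepsilon d$ with probability $1-o(1)$.

For (ii), let $\mathbf u$ satisfy the conclusion of (6), and let $\mathbf r$ be a row of $\mathbf R$. The support of $\mathbf r$ misses all large entries of $\mathbf u$ with probability at most $e^{-\varepsilon C/4}\le\varepsilon/8$. If it contains one, then given the other entries of $\mathbf r$, at most one value at that position yields $|\langle\mathbf r,\mathbf u\rangle|<\gamma/4$. Hence
$$\mathbb P\big[|\langle\mathbf r,\mathbf u\rangle|<\gamma/4\big]\le\varepsilon/4.$$
Slabs in $\mathbb R^{d_1}$ have VC dimension $O(d_1)$, and there are $d_1^2$ rows. By uniform convergence, with probability $1-o(1)$, for every such $\mathbf u$ the vector $\mathbf R\mathbf u$ has at least $(1-\varepsilon/2)d_1^2>(1-\varepsilon)d$ entries of magnitude at least $\gamma/4$.

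Now let $\|(\mathbf u,\mathbf u')\|_0\le(1-\varepsilon)d$ and $r=\|\mathbf A(\mathbf u,\mathbf u')\|_\infty$. If $r<\gamma\|\mathbf u\|_\infty/4$, then (6) and the previous paragraph force $\|\mathbf u'\|_0>(1-\varepsilon)d$, a contradiction. So $\|\mathbf u\|_\infty\le4r/\gamma$, and $\|\mathbf u'\|_\infty\le r+\lceil8/\varepsilon\rceil d_1\|\mathbf u\|_\infty$. This proves (ii), and all the norm bounds, for a large enough $c$. ∎

## Appendix C. Proof of Lemma 1

Let $\boldsymbol\Gamma_t=\sum_{s\in E\cap[t]}\mathbf x_s\mathbf x_s^\top$. Recall that $(1-a)/2=\beta-\alpha/2$. Only rounds with $\epsilon_t<1$ need an argument, and these satisfy $t\ge K\ge t_0$.

**The covariance estimator.** For $s\in E$ we have
$$\mathbb P_s[i,j\in B_s]\ge c_{s,i}^2/(2d^2).$$
Indeed, if $i\in F_{s-1}$ the probability is at least $1/(2d)$, and otherwise pair rounds give the bound.

Fix $i,j\in[d]$ and $0\le r<t$. Multiply the $s$-th increment of $H_t[i,j]-\Gamma_t[i,j]$ by the predictable indicator that exploration is still running and $c_{s,i}\ge\epsilon_r$. These martingale differences are bounded by $2d^2/\epsilon_r^2$, and their conditional variances sum to at most $2d^2t^\alpha/\epsilon_r^2$. Apply (R1) to all $(i,j,r,t)$.

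The caps are nonincreasing, and $c_{t,i}=\epsilon_r$ for some $r<t$. For that $r$, all the indicators equal one. Hence
$$c_{t,i}\,|H_t[i,j]-\Gamma_t[i,j]|\le2d\sqrt{\iota t^\alpha}+\frac{4d^2\iota}{3c_{t,i}}\le3d\sqrt{\iota t^\alpha},\tag{8}$$
where we used $1/c_{t,i}\le1/\epsilon_t\le t^{\alpha/2}/K$ and $K\ge2d\sqrt\iota$.

**The moment estimator.** The $j$-th entry of $\mathbf m_t-\boldsymbol\Gamma_t\mathbf w^*$ is
$$\sum_{s\in E\cap[t]}(d\,\mathbb I_{J_s=j}-1)x_{s,j}\mu_s+\sum_{s\in E\cap[t]}d\,\mathbb I_{J_s=j}x_{s,j}\eta_s .$$
By Hoeffding's inequality and the Gaussian tail bound, its magnitude is at most $(1+\sigma)d\sqrt{2\iota t^\alpha}$, except with probability $4e^{-\iota}$.

The total failure probability is at most $(2d^2T^2+4dT)e^{-\iota}\le1/T$. Outside the failure event, (8) and the symmetry of $\mathbf H_t$ show that every $\mathbf w$ with $|w_i|\le2c_{t,i}$ for all $i$ satisfies
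$$\|(\mathbf m_t-\mathbf H_t\mathbf w)-\boldsymbol\Gamma_t(\mathbf w^*-\mathbf w)\|_\infty\le\lambda_t.\tag{9}$$

**Induction.** Assume that the error bound holds before round $t$. Each cap $c_{t,i}$ equals $\epsilon_r$ for some $r<t$ with $i\notin F_r$. Thus $|w_i^*|\le|\hat w_{r,i}|+\epsilon_r\le2c_{t,i}$. By (9), $\mathbf w^*$ is feasible for (4).

Let $\Delta=\hat{\mathbf w}_t-\mathbf w^*$. Since $\|\hat{\mathbf w}_t\|_1\le\|\mathbf w^*\|_1$, we have $\|\Delta(S^c)\|_1\le\|\Delta(S)\|_1$. Assumption 2 then gives
$$\frac{\delta_S^2t^\beta}{8k}\|\Delta\|_1^2\le\sum_{s\in G_t}\langle\Delta,\mathbf x_s\rangle^2.\tag{10}$$
By (9), $\|\boldsymbol\Gamma_t\Delta\|_\infty\le2\lambda_t$. As $G\subseteq E$, the right side of (10) is at most $\Delta^\top\boldsymbol\Gamma_t\Delta\le2\lambda_t\|\Delta\|_1$. Hence $\|\Delta\|_1\le16k\lambda_t/(\delta_S^2t^\beta)\le\epsilon_t$. Finally, (3) implies $F_t\subseteq S$. ∎

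## Appendix D. Proof of Theorem 1

We bound the right side of (2). Each term is at most $4$, so the failure event of Lemma 1 contributes at most $4$. Clipping never increases a term.

Let $T'=T$ in general. If $|S|=k$, let
$$T'=\min\big\{T,\ \lfloor(2K/h(\mathbf w^*))^{2/(1-a)}\rfloor+1\big\}.$$
Outside the failure event, exploration lasts at most $T'$ rounds, because $\epsilon_t<h(\mathbf w^*)/2$ implies $F_t=S$.

An exploration round that is not a pair round has
$$|\hat y_t-\mu_t|\le\|\hat{\mathbf w}_{t-1}-\mathbf w^*\|_1+\sum_{i\in S\setminus F_{t-1}}|\hat w_{t-1,i}|\le(k+1)\epsilon_{t-1}.$$
A pair round costs at most $1$ and occurs with probability at most $\epsilon_{t-1}^2/2$. Exploration therefore contributes at most
$$(k+2)^2\sum_{t=0}^{T'-1}\epsilon_t^2\le4k^2\Big(1+\frac{K^2(T'-1)^a}{a}\Big),$$
which is bounded by the first term of the theorem.

For exploitation, condition on the history at its start. Outside the failure event, the selected set is $S$. For any history that selects $S$, (2) and (R2) bound the remaining expected cost by
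$$1+k\ln(1+T)\,\mathbb E\max_ty_t^2=O\big((1+\sigma^2)k\ln^2(2T)\big).\qquad∎$$

## Appendix E. Proof of Theorem 2

We use the algorithm to decide 3-SAT. By repeating clauses, we may assume that $q$ is large. Compute $(\mathbf A,\mathbf e)$ by Lemma 3, and condition on its conclusion.

Call $B\subseteq[d]$ *degenerate* if some $\mathbf u$ supported on $B$ has $\|\mathbf A\mathbf u\|_2<\|\mathbf u\|_2/\Lambda$. This can be tested in polynomial time, by checking whether a rational matrix is positive semidefinite.

### E.1 The reduction

Let $T=d^{c'}$, where the integer constant $c'$ is chosen in E.3. Set
$$\tau=\Lambda^{-4},\quad\kappa=\frac1{2\Lambda d},\quad\omega=\Lambda^{-4}T^{-(1-a)/2},\quad\delta_S=\frac{\kappa\tau}2,\quad t_0=\lceil(32d)^{1/\beta}\rceil .$$
Let $E=\{t:\lfloor t^\alpha\rfloor>\lfloor(t-1)^\alpha\rfloor\}$, so that $|E\cap[t]|=\lfloor t^\alpha\rfloor$. Put $p_t=t^{\beta-\alpha}\,\mathbb I_{t\in E}$. The $n$-th element of $E$ is at least $n^{1/\alpha}$, so
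$$\sum_tp_t^2\le\sum_{n\le T^\alpha}n^{2\beta/\alpha-2}\le T^{1-a}(1+\ln T).\tag{11}$$

In each round, independently draw $\xi_t\sim\mathrm{Bernoulli}(p_t)$, standard Gaussian vectors $\mathbf g_t,\mathbf g_t'$, and standard Gaussian scalars $f_t,\eta_t$. Define
$$\mathbf z_t=\mathbf A^\top\mathbf g_t+f_t\mathbf e+\tau\xi_t\mathbf g_t',\qquad\mathbf x_t=\kappa\mathbf z_t .$$
The *simulated stream* has these instances and the labels $y_t=\omega f_t+\eta_t$.

For every $2\le k\le\varepsilon d$, run the algorithm on the simulated stream, enforcing its time and attribute limits. **Accept if, in some round, the set of attributes it requests is degenerate.** This takes polynomial time. The algorithm reads only polynomially many bits of each real number, and these bits can be sampled with negligible total variation error.

If $\varphi$ is unsatisfiable, Lemma 3(ii) shows that we never accept. From now on, let $\varphi$ be satisfiable, take $\mathbf v$ from Lemma 3(i), and consider the run with $k=\|\mathbf v\|_0$.

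### E.2 A realizable stream

The *true stream* has the same instances, the vector $\mathbf w^*=(\omega/\kappa)\mathbf v$, and the labels
$$y_t=\mu_t+\eta_t=\omega f_t+\omega\tau\xi_t\langle\mathbf v,\mathbf g_t'\rangle+\eta_t .$$
We claim that, with probability $1-o(1)$ over the instances, it satisfies Assumptions 1 and 2 with $G=\{t:\xi_t=1\}$.

First, $\|\mathbf w^*\|_1\le2d\Lambda^2\omega\le1$. Each $x_{t,i}$ is, given $\xi_t$, a centered Gaussian with standard deviation at most $1/d$. So all entries lie in $[-1,1]$, except with probability $2dTe^{-d^2/2}$.

Next, $\mathbb E|G_t|\ge\lfloor t^\alpha\rfloor t^{\beta-\alpha}\ge t^\beta-1$. By the Chernoff bound, $|G_t|\ge t^\beta/2\ge16d$ for all $t\ge t_0$, except with probability $Te^{-\Omega(d)}$.

Given $G$, the regular instances are i.i.d. Gaussian with covariance at least $\kappa^2\tau^2\mathbf I$. By (R3) with $s=\sqrt{|G_t|}/4$, except with probability $Te^{-d/2}$,
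$$\sum_{s\in G_t}\langle\mathbf u,\mathbf x_s\rangle^2\ge\delta_S^2\,|G_t|\,\|\mathbf u\|_2^2\qquad\forall\mathbf u,\ \forall t\ge t_0 .$$
This implies compatibility and proves the claim.

### E.3 Low regret forces a degenerate set

Run the algorithm on the true stream. Since $\mathbf v$ is integral, $h(\mathbf w^*)\ge\omega$. Hence $h(\mathbf w^*)^{-b'}\le\Lambda^{4b'}T^{b'(1-a)/2}$. Moreover,
$$a'':=\max\{a',\ b'(1-a)/2\}<a.$$
On every instance sequence satisfying the assumptions, the expected regret is thus at most $d^{O(1)}T^{a''}$, where the exponent of $d$ does not depend on $c'$. Choose $c'$ large enough. By (2) and Markov's inequality, with probability $1-o(1)$,
$$\sum_t(\hat y_t-\mu_t)^2<\frac{T^a}{32\Lambda^{12}}.\tag{12}$$

Now condition on the previous rounds, the algorithm's coins, $\xi_t$, and the attributes $B$ read before the prediction at round $t$. Each request depends only on values already seen. So $\mu_t$ has the same Gaussian conditional law as it would for a fixed $B$.

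Suppose $B$ is not degenerate. Then every $\mathbf u$ supported on $B$ has $\|\mathbf A\mathbf u\|_2\ge|\langle\mathbf e,\mathbf u\rangle|/\Lambda^2$. The conditional variance of $\mu_t$ is therefore
$$\omega^2\min_{\mathbf u}\mathrm{Var}\big[\langle\mathbf v-\mathbf u,\mathbf z_t\rangle\mid\xi_t\big]\ge\omega^2\min_{\mathbf u}\big[\|\mathbf A\mathbf u\|_2^2+(1-\langle\mathbf e,\mathbf u\rangle)^2\big]\ge\frac{\omega^2}{1+\Lambda^4},$$
where the minima are over $\mathbf u$ supported on $B$. This is at least $\nu^2$ for $\nu=\omega/(2\Lambda^2)$. Hence $|\hat y_t-\mu_t|\ge\nu/2$ with conditional probability at least $1-1/\sqrt{2\pi}>0.6$.

By Azuma's inequality, with probability $1-o(1)$, at least $T/2$ rounds have a degenerate $B$ or have $|\hat y_t-\mu_t|\ge\nu/2$. If no $B$ is degenerate, the sum in (12) is then at least $T\nu^2/8=T^a/(32\Lambda^{12})$. So, on the true stream, the algorithm requests a degenerate set with probability $1-o(1)$.

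### E.4 The two streams are indistinguishable until then

Stop the run when a request would make the current round's set degenerate, before answering that request. We compare the laws of the stopped transcripts under the two streams.

Fix a round, the past and the algorithm's coins, and drop the index $t$. The instances have the same law in both streams. If the run stops before the label is revealed, the likelihood ratio $R$ of this round is therefore $1$. Otherwise the algorithm sees $\mathbf V=((z_i)_{i\in B},y)$ for a set $B$ that is not degenerate. By the chain rule, adaptivity does not affect the likelihood ratio, and
$$R=\frac{(1-p)\phi(\mathbf V)+p\phi_1(\mathbf V)}{(1-p)\phi(\mathbf V)+p\phi_0(\mathbf V)} .$$
Here $\phi$ is the Gaussian density for the fixed set $B$ given $\xi=0$. The densities $\phi_0$ and $\phi_1$ are those given $\xi=1$ in the simulated and the true stream, respectively.

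Let $\mathbf C,\mathbf C_0,\mathbf C_1$ be the corresponding covariance matrices. The contributions of $\mathbf g$ and $\eta$ alone show that each is at least $\Lambda^{-2}\mathbf I$. In operator norm,
$$\|\mathbf C_0-\mathbf C\|\le\tau^2,\qquad\|\mathbf C_1-\mathbf C_0\|\le\omega\tau^2\|\mathbf v\|_2+\omega^2\tau^2\|\mathbf v\|_2^2\le2\omega\Lambda\tau^2 .$$
Along a segment $\boldsymbol\Sigma$ of covariance matrices with direction $\mathbf D$, the log-density has derivative
$$\tfrac12\mathbf V^\top\boldsymbol\Sigma^{-1}\mathbf D\boldsymbol\Sigma^{-1}\mathbf V-\tfrac12\mathrm{tr}(\boldsymbol\Sigma^{-1}\mathbf D).$$
When $\boldsymbol\Sigma\succeq\Lambda^{-2}\mathbf I$, its magnitude is at most $\frac12\|\mathbf D\|\Lambda^4(d+1+\|\mathbf V\|_2^2)$.

Put $W=\Lambda^{-4}(d+1+\|\mathbf z\|_2^2+y^2)$, which does not depend on $B$. Since $\tau^2\Lambda^4=\Lambda^{-4}$, we obtain
$$|\ln(\phi_0/\phi)|\le W,\qquad|\ln(\phi_1/\phi_0)|\le\omega\Lambda W .$$
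Using $\omega\Lambda\le1$ and the convexity of the exponential,
$$|R-1|\le p\,\max\{1,\phi_0/\phi\}\,|\phi_1/\phi_0-1|\le p\,\omega\Lambda\,e^{2W}.$$

In the simulated stream, given $\xi$, the vector $(\mathbf z,y)$ is a centered Gaussian whose covariance has trace $O(\Lambda^2)$. Hence $\mathbb Ee^{4W}=1+o(1)\le2$. The Kullback–Leibler divergence of this round is at most
$$\mathbb E_{\rm sim}(R-1)^2\le2p^2\omega^2\Lambda^2 .$$
By the chain rule and (11), the divergence between the stopped transcripts is at most
$$2\omega^2\Lambda^2\,T^{1-a}(1+\ln T)=2\Lambda^{-6}(1+\ln T)=o(1).$$

By Pinsker's inequality and E.3, the simulated run also requests a degenerate set with probability $1-o(1)$. The reduction thus decides 3-SAT with error $o(1)$, and $\mathbf{NP}\subseteq\mathbf{BPP}$. ∎

## Appendix F. Proof of Theorem 3

**Upper bound.** The vector $\mathbf U_t^\top(\mathbf Y_t-\mathbf X_t^\top\mathbf w^*)$ has at most $d$ entries, each distributed as $\mathcal N(0,\sigma^2)$. So $\mathbf w^*$ is feasible for (5) at every round, except with probability $2dTe^{-\iota}\le1/T$. On that event, whenever $\epsilon_t<1$, the error $\Delta=\hat{\mathbf w}_t-\mathbf w^*$ satisfies (10) and
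$$\sum_{s\in G_t}\langle\Delta,\mathbf x_s\rangle^2\le\|\mathbf X_t^\top\Delta\|_2^2=\|\mathbf U_t^\top\mathbf X_t^\top\Delta\|_2^2\le8\sigma^2d\iota .$$
Hence $\|\Delta\|_1\le8\sigma\sqrt{kd\iota}\,t^{-\beta/2}/\delta_S\le\epsilon_t$. This is the conclusion of Lemma 1, and Appendix D applies without pair rounds.

**Lower bound.** Use the reduction of E.1 with $a=1-\beta$, so that $\omega^2=\Lambda^{-8}T^{-\beta}$. Accept only if a set requested *before* a prediction is degenerate. The unsatisfiable case, E.2 and E.3 are unchanged.

In place of (11) and E.4, compare the two entire streams. Given all variables except the noises, their labels differ only by a shift in mean. The divergence between the streams is therefore at most
$$\frac12\sum_tp_t\,\omega^2\tau^2\|\mathbf v\|_2^2\le\omega^2\sum_{n\le T^\alpha}n^{\beta/\alpha-1}\le\Lambda^{-8}(1+\ln T)=o(1).$$
Pinsker's inequality completes the proof as before. ∎
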